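# Portfolios for Simultaneous Objectives in Voting and Single-Facility Location: A Staircase of Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider placing one facility, or electing one candidate, for $n$ clients in an arbitrary metric space with a finite set of allowed locations. A single location is known to 3-approximate all centrum objectives, and hence all monotone symmetric norms of the client distances. We measure the price of a better factor $\alpha$ by the worst-case size of a *portfolio*: a list of locations that contains an $\alpha$-approximation for each objective.

Let $\theta_t>1$ solve $\theta^t(\theta-1)=2$, so that $\theta_1=2$, $\theta_2\approx1.696$, and $\theta_t\to1$. For every $t\ge1$ and every fixed $\alpha\in(\theta_{t+1},\theta_t)$, we prove that the portfolio size for monotone symmetric norms is $\Theta(\log^t n)$. The size is $\Theta(\log^{2/3}n)$ at $\alpha=2$. At $\alpha=2+\varepsilon$, its maximum over $n$ is $\Theta(\log^2(1/\varepsilon))$ as $\varepsilon\to0$. For centrum objectives alone, we find the exact factor achievable with any fixed number of locations. We also show that the best factor achievable for them in expectation by one random location is $2e^2/(e^2-1)\approx2.313$.

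## 1 Introduction

A town that has to place a hospital seldom agrees on what makes a location good. Some residents care about the average trip, some about the longest trip, and some about the worst tenth of the trips. The same disagreement occurs in spatial voting, where distance measures how much a voter dislikes a candidate. All three measures are *centrum* objectives: the $k$-centrum cost $c_k(A)$ of a location $A$ is the sum of the $k$ largest distances from clients to $A$.

Han, Jerrett, and Anshelevich [1] studied how well one location can serve several such objectives. They obtained a tight factor of $1+\sqrt2$ for two objectives, and an upper bound for $q$ objectives that increases to 3 as $q$ grows. They also showed that the location minimizing total distance is a 3-approximation for all of them. But being three times worse than optimal may be unacceptable. Suppose that a planner may instead offer the town a short list, from which one location will be picked once an objective is agreed on. How far does this lower the factor, and how long must the list be?

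More formally, let $\mathcal F$ be the set of allowed locations and $\mathcal N$ a class of objectives. Following Gupta, Moondra, and Singh [6, 7], call $P\subseteq\mathcal F$ an *$\alpha$-portfolio* for $\mathcal N$ if
$$\min_{A\in P}f(A)\le\alpha\min_{A\in\mathcal F}f(A)\qquad\text{for every }f\in\mathcal N.$$
Let $S_{\mathcal N}(n,\alpha)$ be the least $\ell$ such that every metric instance with $n$ clients has an $\alpha$-portfolio of size at most $\ell$. Write $S_{\mathcal N}(\infty,\alpha)=\sup_nS_{\mathcal N}(n,\alpha)$. We consider three nested classes:

- $\mathrm{cen}$: the centrum objectives.
- $\mathrm{ord}$: their nonzero nonnegative combinations, known as ordered 1-median objectives.
- $\mathrm{sym}$: all monotone symmetric norms of the vector of client distances.

The three classes are equivalent for portfolios of size one. For larger portfolios they need not be.

### 1.1 Our Contributions

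For an integer $t\ge0$, let $\theta_t$ be the unique root greater than 1 of
$$\theta^t(\theta-1)=2 .$$
This sequence begins $3,\ 2,\ 1.696,\ 1.544,\ 1.451$ (rounded) and decreases to 1. Our main result is that the known factor $\theta_0=3$ is the first of infinitely many barriers. For each $t\ge1$, a fixed factor below $\theta_t$ requires $\Omega(\log^tn)$ locations, and that many suffice for every fixed factor above $\theta_{t+1}$. Table 1 lists our bounds.

| Fixed factor $\alpha$ | Centrum objectives (Theorem 3.1) | Monotone symmetric norms (Theorems 4.1 and 5.1) |
|---|---|---|
| $\alpha\ge3$ (known) | $1$ | $1$ |
| $2+\varepsilon$ with $0<\varepsilon<1$, maximum over $n$ | exactly $1+\lceil\log_\alpha(1/\varepsilon)\rceil$ | $\Theta(\log^2(1/\varepsilon))$ as $\varepsilon\to0$ |
| $2$ | $\Theta(\log^{1/2}n)$ | $\Theta(\log^{2/3}n)$ |
| $\theta_{t+1}<\alpha<\theta_t$, $t\ge1$ | $\Theta(\log n)$ | $\Theta(\log^tn)$ |

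*Table 1: Worst-case portfolio sizes. Constants in the last row depend on $\alpha$. The $O(\log n)$ upper bound for centrum objectives was known [8].*

In particular, two locations approximate all $n$ centrum objectives within $1+\sqrt2$, the factor that one location achieves for two objectives. No list of bounded length reaches the factor 2.

We also show that for ordered 1-median objectives and factor $1+\varepsilon$, the exponent of $\log n$ has order $\varepsilon^{-1}\ln(1/\varepsilon)$ as $\varepsilon\to0$ (Theorem 4.2). Finally, we consider choosing one location at random. For expected centrum costs the optimal factor is exactly $2e^2/(e^2-1)$ (Theorem 6.1).

### 1.2 Related Work

Kumar and Kleinberg [2] gave a simultaneous 4-approximation for all centrum objectives with one facility. As explained in [1], the factor 3 also follows from work on metric distortion [3, 4]. Han and Anshelevich [5] extended the study of pairs of objectives to committees. These results concern a single solution. A portfolio differs from a committee because only one of its members is built.

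Portfolios were introduced explicitly by Gupta, Moondra, and Singh [6, 7]. For an arbitrary set of cost vectors in $\mathbb R^n_{\ge0}$, there are $(1+\varepsilon)$-portfolios of size $O(\varepsilon^{-1}\log n)$ for centrum objectives [8], and of size $n^{O(1/\varepsilon)}$ for ordered and symmetric norms [9, 7]. Some sets of vectors need size $n^{\Omega(1/\log\log n)}$ for ordered norms [7]. There is also a logarithmic lower bound for $L_p$ norms in a subsidized multi-facility problem [6]. These lower bounds hold for every constant factor, so they cannot arise in our setting, where one location achieves 3. We know of no earlier tight trade-off for a single facility in a general metric. Portfolios for symmetric norms are closely related to the approximate Lorenz covers of Perny et al. [10].

Several of our tools come from earlier work:

- Lemma 2.1 is the triangle-inequality step in [1, Theorem 3.1].
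- Client groups of widely different sizes appear in the three-location example of [1, Proposition 4.1], on which Lemma 3.3 is modeled.
- Rounding all coordinates but one and optimizing the remaining one is familiar from approximate Pareto sets [11].
- Lemma 4.4 uses the classical argument that cyclic polytopes are neighborly [12].
- The random threshold in Section 6 is in the style of randomized ski rental [13].

## 2 Preliminaries and Notation

An instance consists of $n\ge2$ clients and a finite nonempty set $\mathcal F$ of locations in a metric space with distance $d$. We write $[M]=\{1,\dots,M\}$, and $O_k$ denotes a location minimizing $c_k$. Define
$$u_A(k)=c_k(A)/k,\qquad m_A=u_A(n),\qquad r(k)=u_{O_k}(k).$$
We call $m_A$ the *mean* of $A$. Both $u_A$ and $r$ are nonincreasing, while $k\,u_A(k)$ is nondecreasing. In particular, $m_A\le u_A(k)\le nm_A/k$. For $\lambda\ge m_A$, let $\kappa_A(\lambda)$ be the least $k$ with $u_A(k)\le\lambda$. Thus
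$$u_A(k)\le\lambda\iff k\ge\kappa_A(\lambda).$$

Put $Q=O_n$. If $m_Q=0$, then $Q$ is optimal for every objective. In all upper bounds we therefore scale distances so that $m_Q=1$. Every mean is then at least 1.

**Lemma 2.1.** *For all $A,B\in\mathcal F$ and all $k$, we have $u_A(k)\le u_B(k)+m_A+m_B$.*

*Proof.* Averaging $d(A,B)\le d(i,A)+d(i,B)$ over clients $i$ gives $d(A,B)\le m_A+m_B$. Now average $d(i,A)\le d(i,B)+d(A,B)$ over the $k$ clients farthest from $A$. ∎

Say that $A$ *$\alpha$-covers* $B$ if $u_A(k)\le\alpha u_B(k)$ for all $k$. We use the following classical majorization theorem ([14]; see also [7, Lemma 2]). Let $\mathrm{top}_k(x)$ be the sum of the $k$ largest absolute entries of $x$. If $\mathrm{top}_k(x)\le\mathrm{top}_k(y)$ for all $k$, then $f(x)\le f(y)$ for every monotone symmetric norm $f$.

**Lemma 2.2.** *Suppose all means are positive. A set $P$ is an $\alpha$-portfolio for $\mathrm{sym}$ if and only if every location is $\alpha$-covered by a member of $P$.*

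*Proof.* If $A$ $\alpha$-covers an optimum for $f$, then $A$ is an $\alpha$-approximation for $f$ by the majorization theorem. Conversely, given $B$, consider the norm $f(x)=\max_k\mathrm{top}_k(x)/c_k(B)$. Its optimum is at most $f(B)=1$, so any $\alpha$-approximation for $f$ $\alpha$-covers $B$. ∎

Our lower bounds rest on a converse to Lemma 2.1. A *table* has *stages* $s=0,\dots,T$ and finitely many rows $A$. Its entries satisfy $0<y_A(0)\le\dots\le y_A(T)$ and
$$|y_A(s)-y_B(s)|\le y_A(0)+y_B(0)\qquad\text{for all }A,B,s. \tag{1}$$
It has *growth* at most $G\ge1$ if $y_A(s+1)\le Gy_A(s)$ for all $A$ and all $s<T$.

**Lemma 2.3.** *Take a table with growth at most $G$. Let $0<\eta\le1$ and $R=\lceil2G/\eta\rceil$. For every $n\ge R^T$ there are a metric instance with $n$ clients, whose locations are the rows, and indices $k_0,\dots,k_T$ such that*
$$y_A(s)\le u_A(k_s)\le(1+\eta)y_A(s)\qquad\text{for all }A,s.$$

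*Proof.* Put $k_0=n$, $k_s=R^{T-s}$ for $1\le s\le T$, and $k_{T+1}=0$. For $k_{s+1}<i\le k_s$, join client $i$ to each location $A$ by an edge of length $x_A(i)=y_A(s)$. Let $d$ be the shortest-path metric of this bipartite graph.

By (1), a path $i,B,j,A$ has length at least $x_B(i)+y_B(0)+y_A(0)\ge x_A(i)$. Any path from a client to a location can therefore be shortcut, three edges at a time, to a single edge. Hence $d(i,A)=x_A(i)$.

Clients $1,\dots,k_s$ are thus $k_s$ farthest clients from every location. This gives the lower bound, and also
$$u_A(k_s)\le\sum_{j=0}^{T-s}\frac{k_{s+j}}{k_s}\,y_A(s+j)\le y_A(s)\sum_{j\ge0}(G/R)^j\le\frac{y_A(s)}{1-\eta/2}\le(1+\eta)y_A(s).\qquad∎$$

## 3 Approximating All Centrum Objectives

We begin with the objectives studied in [1].

**Theorem 3.1.**

1. *For $2<\alpha\le3$, $S_{\rm cen}(\infty,\alpha)$ is the least positive integer $\ell$ with $\alpha^{\ell-1}(\alpha-2)\ge1$.*
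2. *$S_{\rm cen}(n,2)=\Theta(\sqrt{\log n})$.*
3. *For fixed $1<\alpha<2$, $S_{\rm cen}(n,\alpha)=\Theta(\log n)$.*

The best factors for one, two, three, and four locations are therefore $3$, $1+\sqrt2$, about $2.206$, and about $2.107$. The proof uses three lemmas. The first supplies a family of useful locations, and the second shows that an instance may offer nothing better.

**Lemma 3.2.** *For every $\lambda\ge1$ there is a location $A_\lambda$ such that $u_{A_\lambda}(k)\le\lambda$ whenever $r(k)\le\lambda$, and $u_{A_\lambda}(k)\le\lambda+2r(k)$ for all $k$.*

*Proof.* Let $p$ be the least index with $r(p)\le\lambda$, and put $A_\lambda=O_p$. The first claim follows from monotonicity. The second follows from Lemma 2.1 with $B=O_k$, since $m_{A_\lambda}\le\lambda$ and $m_{O_k}\le r(k)$. ∎

**Lemma 3.3.** *Let $0<b_0<\dots<b_T$. The following rows $i=0,\dots,T$ form a table:*
$$y_i(s)=\begin{cases}b_i&s\le i,\\ b_i+2b_s&s>i.\end{cases}$$
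*In the instance of Lemma 2.3, location $i$ has approximation ratio at least $y_i(s)/((1+\eta)b_s)$ for the objective $c_{k_s}$.*

*Proof.* The rows are nondecreasing. Let $i<j$. If $s\le i$ or $s>j$, rows $i$ and $j$ differ by $b_j-b_i$. Otherwise $y_i(s)-y_j(s)=b_i+2b_s-b_j$, which lies in $[-b_j,\,b_i+b_j]$. So (1) holds. The last claim follows from $r(k_s)\le(1+\eta)y_s(s)=(1+\eta)b_s$. ∎

The third lemma is needed only at $\alpha=2$. It says that if $u_B(p)$ is very close to the mean, then $u_B(k)$ stays small until $k$ is far below $p$.

**Lemma 3.4.** *Let $B\in\mathcal F$.*

1. *If $k\le p\le2n/3$ and $u_B(p)\le m_B+\delta$, then $u_B(k)\le m_B+3\delta p/k$.*
2. *If $u_Q(p)>2u_B(p)$, then $p<n/2$ and $u_B(p)<m_B+1$.*

*Proof.* In part 1, the $n-p$ smallest distances to $B$ have average at least $m_B-\delta p/(n-p)\ge m_B-2\delta$. Each of the $p$ largest distances is at least this average. Hence
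$$c_k(B)\le p(m_B+\delta)-(p-k)(m_B-2\delta)\le km_B+3\delta p.$$
For part 2, use $2<u_Q(p)\le n/p$ and $2u_B(p)<u_Q(p)\le u_B(p)+m_B+1$. ∎

*Proof of Theorem 3.1.* **Upper bounds.** Suppose $\alpha^{\ell-1}(\alpha-2)\ge1$, and take $A_1,A_\alpha,\dots,A_{\alpha^{\ell-1}}$. If $r(k)\le\alpha^{\ell-1}$, let $\lambda$ be the least power of $\alpha$ that is at least $r(k)$. Then $A_\lambda$ has ratio at most $\alpha$ for $c_k$. Otherwise $A_1$ has ratio at most $2+1/r(k)\le2+\alpha^{1-\ell}\le\alpha$. This gives the upper bound in part 1. Since $r(k)\le n$, the locations $A_{\alpha^j}$ with $0\le j\le\lceil\log_\alpha n\rceil$ give the one in part 3.

For part 2, call $p$ *bad* if $u_Q(p)>2r(p)$. If no index is bad, $Q$ suffices. Otherwise let $p_1$ be the least bad index, and let $p_{j+1}$ be the least bad index with $r(p_{j+1})<r(p_j)/2$, as long as one exists. This produces $p_1<\dots<p_J$.

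For a bad $k$, take the last $p_j\le k$. Then $u_{O_{p_j}}(k)\le r(p_j)\le2r(k)$. So $\{Q,O_{p_1},\dots,O_{p_J}\}$ is a 2-portfolio. For $j<J$, Lemma 3.4 with $B=O_{p_{j+1}}$ and $\delta=1$ gives
$$2r(p_{j+1})<r(p_j)\le u_B(p_j)\le r(p_{j+1})+3p_{j+1}/p_j .$$
Since $r(p_{j+1})\ge2^{J-j-1}$, we get $p_{j+1}/p_j\ge2^{J-j-3}$. Multiplying these inequalities yields $n\ge2^{(J-1)(J-6)/2}$, so $J=O(\sqrt{\log n})$.

**Lower bounds.** For part 1, suppose $\ell\ge1$ and $\alpha^{\ell-1}(\alpha-2)<1$. Choose $\eta\in(0,1]$ and $g>1$ so that $\gamma=(1+\eta)\alpha$ satisfies $g^\ell\gamma^{\ell-1}(\gamma-2)<1$. Apply Lemma 3.3 with $b_s=g^s$ and with $T$ so large that $g^T\ge\gamma/(\gamma-2)$.

Let $i_1<i_2<\cdots$ be the members of an $\alpha$-portfolio. For every stage $s$, some member $i$ has $y_i(s)\le\gamma b_s$. Stage 0 gives $b_{i_1}\le\gamma$. We show by induction that $i_j$ exists and $b_{i_j}\le(g\gamma)^{j-1}b_{i_1}$ for all $j\le\ell+1$.

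Assume this for some $j\le\ell$, and put $s=i_j+1$. Then
$$g^s\le g^j\gamma^{j-1}b_{i_1}<b_{i_1}/(\gamma-2)\le g^T .$$
So $s$ is a stage, and every member $i<s$ has $y_i(s)\ge b_{i_1}+2b_s>\gamma b_s$. Some member $i\ge s$ must therefore have $b_i\le\gamma b_s=g\gamma b_{i_j}$. This completes the induction, so the portfolio has more than $\ell$ members.

For parts 2 and 3, take $b_s=3^s$. The growth is at most 7, and $y_i(s)\ge(2+3^{-T})b_s$ whenever $i\ne s$. All $T+1$ locations are thus needed when $(1+\eta)\alpha<2+3^{-T}$. For fixed $\alpha<2$, a constant $\eta$ suffices, so we may take $T=\Omega(\log n)$. For $\alpha=2$, take $\eta=3^{-T-1}$. Then $R^T=2^{O(T^2)}$, so we may take $T=\Omega(\sqrt{\log n})$. ∎

## 4 Approximating All Symmetric Norms Within a Factor Below 2

For centrum objectives, all fixed factors in $(1,2)$ cost the same up to constants. Our main theorem shows that this fails for general norms.

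**Theorem 4.1.** *Fix an integer $t\ge1$ and a real $\alpha>1$.*

1. *If $\alpha>\theta_{t+1}$, then $S_{\rm sym}(n,\alpha)=O(\log^tn)$.*
2. *If $\alpha<\theta_t$, then $S_{\rm sym}(n,\alpha)=\Omega(\log^tn)$.*

Arbitrarily large exponents occur already for ordered 1-median objectives.

**Theorem 4.2.** *For every sufficiently small fixed $\varepsilon>0$, the size $S_{\rm ord}(n,1+\varepsilon)$ is $\Omega(\log^{t_1}n)$ and $O(\log^{t_2}n)$, where, as $\varepsilon\to0$,*
$$t_1=\left(\tfrac18+o(1)\right)\frac{\ln(1/\varepsilon)}{\varepsilon},\qquad t_2=(1+o(1))\frac{\ln(1/\varepsilon)}{\varepsilon}.$$

To see where the thresholds come from, consider locations of mean 1. By Lemma 2.1, their functions $u_A$ differ by at most 2. Let each function climb through the levels $1,\theta,\dots,\theta^{t+1}$ as $k$ decreases. The last step has height $\theta^t(\theta-1)$. If this height is at most 2, each location can choose its own time for each of the $t+1$ steps. Fixing the sum of these times makes any two locations incomparable and leaves $t$ free parameters.

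For the upper bound, we must show that having many different means does not cost another logarithm. The next lemma is used for this.

**Lemma 4.3.** *Suppose $m_A\le\mu$, $m_B\le\mu'$, $\mu'\ge5\mu$, and $\Lambda\ge3/2$. Then $\kappa_B(\Lambda\mu')\le\kappa_A(\Lambda\mu)$.*

*Proof.* At $k=\kappa_A(\Lambda\mu)$, Lemma 2.1 gives $u_B(k)\le(\Lambda+1)\mu+\mu'\le\frac{\Lambda+6}{5}\mu'\le\Lambda\mu'$. ∎

The next two lemmas give the construction behind both lower bounds.

**Lemma 4.4.** *Fix integers $g\ge1$ and $N\ge2g$. For every $M\ge1$ there is a set $V\subseteq[M]^N$ of size $\Omega(M^{N-2g+1})$ such that, for every ordered pair of distinct $v,w\in V$, we have $w_j<v_j$ for at least $g$ coordinates $j$.*

*Proof.* Classify the vectors $v\in[M]^N$ by the $2g-1$ sums $\sum_jj^av_j$ for $0\le a\le2g-2$. Each sum is a positive integer at most $N^NM$, so the largest class $V$ has the required size.

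Let $v,w\in V$, $z=v-w$, and $I=\{j:z_j>0\}$. Suppose $|I|<g$. The polynomial $\phi(x)=\prod_{i\in I}(x-i)^2$ has degree at most $2g-2$, so $\sum_j\phi(j)z_j=0$. It vanishes on $I$, while for $j\notin I$ we have $\phi(j)>0$ and $z_j\le0$. Hence $z_j=0$ outside $I$. Since $\sum_jz_j=0$, it follows that $z=0$. ∎

**Lemma 4.5.** *Fix integers $g\ge1$ and $N\ge2g$, and fix $0<\eta\le1$. Let $\theta=\theta_{N-1}$. For all large $n$ there is an instance with $\Omega(\log^{N-2g+1}n)$ locations in which every location $B$ has indices $k_{B,1},\dots,k_{B,N}$ such that:*

1. *$u_B(k_{B,j})\le(1+\eta)\theta^{j-1}$ for all $j$;*
2. *every $A\ne B$ has $u_A(k_{B,j})\ge\theta^{j-1}$ for all $j$, and $u_A(k_{B,j})\ge\theta^j$ for at least $g$ values of $j$.*

*Proof.* Let the stages be the pairs $(j,i)\in[N]\times[M]$ in lexicographic order. For each $v$ in the set $V$ of Lemma 4.4, define the row
$$y_v(j,i)=\begin{cases}\theta^{j-1}&i\le v_j,\\ \theta^j&i>v_j.\end{cases}$$
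Each row starts at 1, is nondecreasing, and has growth at most $\theta$. At any stage, two rows differ by at most $\theta^{N-1}(\theta-1)=2$. So this is a table.

The number $R$ in Lemma 2.3 does not depend on $M$, so we can apply that lemma with $M=\lfloor(\log_Rn)/N\rfloor$. For the location $B=v$, let $k_{B,j}$ be the index of stage $(j,v_j)$. At this stage $y_v=\theta^{j-1}$. Every other row $w$ is at least $\theta^{j-1}$ there, and equals $\theta^j$ if $w_j<v_j$. ∎

*Proof of Theorem 4.1.* **Upper bound.** Put $\theta=\theta_{t+1}<2$ and $\sigma=\sqrt{\alpha/\theta}>1$. Since $u_Q(k)\le n$, the location $Q$ covers every location of mean at least $n$. Put $Q$ in the portfolio and discard those locations.

For each remaining $A$, let $h=\lceil\log_\sigma m_A\rceil$, $\mu=\sigma^h$, and $\lambda_j=\theta^j\mu$ for $j\in[t+1]$. Define the *type* of $A$ to be
$$(h,z_2,\dots,z_{t+1}),\qquad\text{where }z_j=\lfloor\log_\sigma\kappa_A(\lambda_j)\rfloor .$$
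From each type that occurs, select a location minimizing $\kappa_A(\lambda_1)$.

We claim that a selected $A$ $\alpha$-covers every $B$ of its type. Note that $\kappa_A(\lambda_j)\le\sigma\kappa_B(\lambda_j)$ for all $j\in[t+1]$. Fix $k$. If $u_B(k)>\lambda_{t+1}=2\mu/(\theta-1)$, then Lemma 2.1 gives
$$u_A(k)\le u_B(k)+2\mu\le\theta u_B(k).$$

Otherwise let $j\in[t+1]$ be least with $u_B(k)\le\lambda_j$. Then $u_B(k)\ge\lambda_j/(\theta\sigma)$; for $j=1$ this uses $m_B>\mu/\sigma$. Put $p=\kappa_A(\lambda_j)$, so that $p\le\sigma\kappa_B(\lambda_j)\le\sigma k$. If $k\ge p$, then $u_A(k)\le\lambda_j$. If $k<p$, then $ku_A(k)\le pu_A(p)\le\sigma k\lambda_j$. In both cases
$$u_A(k)\le\sigma\lambda_j\le\sigma^2\theta\,u_B(k)=\alpha u_B(k).$$
This proves the claim, and by Lemma 2.2 we have an $\alpha$-portfolio.

It remains to count the types. Every coordinate is an integer between 0 and $O(\log n)$. Fix an integer $D$ with $\sigma^D\ge5$. Consider the pairs $(h,z_{t+1})$ that occur with $h$ in one residue class modulo $D$. By Lemma 4.3 with $\Lambda=\theta^{t+1}=2/(\theta-1)>2$, a pair with larger $h$ cannot have larger $z_{t+1}$. Distinct pairs in the class therefore have distinct values of $h-z_{t+1}$. So only $O(\log n)$ pairs occur in total. The other $t-1$ coordinates contribute a factor $O(\log^{t-1}n)$.

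**Lower bound.** Choose $\eta\in(0,1]$ with $(1+\eta)\alpha<\theta_t$, and apply Lemma 4.5 with $g=1$ and $N=t+1$. For any $A\ne B$, some $j$ satisfies
$$u_A(k_{B,j})/u_B(k_{B,j})\ge\theta_t/(1+\eta)>\alpha .$$
No location $\alpha$-covers another, so by Lemma 2.2 all $\Omega(\log^tn)$ locations are needed. ∎

*Proof of Theorem 4.2.* For $t_2=\lfloor\log_{1+\varepsilon}(2/\varepsilon)\rfloor$ we have $1+\varepsilon>\theta_{t_2+1}$. The upper bound thus follows from Theorem 4.1.

For the lower bound, let $N$ be the largest multiple of 4 with $4\varepsilon(1+4\varepsilon)^{N-1}<2$. Then $\theta=\theta_{N-1}>1+4\varepsilon$ and $N=(1+o(1))\ln(1/\varepsilon)/(4\varepsilon)$. Apply Lemma 4.5 with $g=N/4$ and with $\eta$ so small that $(1+\eta)(1+\varepsilon)<1+(\theta-1)/4$.

For each location $B$, define the ordered 1-median objective
$$f_B(A)=\sum_{j=1}^N\theta^{1-j}u_A(k_{B,j}).$$
Then $f_B(B)\le(1+\eta)N$. Every $A\ne B$ has $f_B(A)\ge N+g(\theta-1)>(1+\varepsilon)f_B(B)$. So all locations are needed, and we may take $t_1=N-2g+1=N/2+1$. ∎

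## 5 Approximating All Symmetric Norms Within a Factor of 2 or More

We now turn to the threshold $\theta_1=2$, above which the size no longer grows with $n$.

**Theorem 5.1.** *As $\varepsilon\to0^+$, we have $S_{\rm sym}(\infty,2+\varepsilon)=\Theta(\log^2(1/\varepsilon))$. Moreover, $S_{\rm sym}(n,2)=\Theta(\log^{2/3}n)$.*

Both upper bounds repeatedly shrink the range of means that remain uncovered. We will use the following consequence of Lemma 2.1:
$$u_A(k)>2u_B(k)\ \Longrightarrow\ u_B(k)<m_A+m_B. \tag{2}$$

**Lemma 5.2.** *Let $X$ be a nonempty set of locations with means at most $b$, and let $A\in X$ minimize $\kappa_A(2b)$. If $B\in X$ and $u_A(k)>2u_B(k)$, then $u_A(k)\le2b$ and $u_B(k)<b$.*

*Proof.* By (2), $u_B(k)<2b$. So $k\ge\kappa_B(2b)\ge\kappa_A(2b)$, and hence $2u_B(k)<u_A(k)\le2b$. ∎

**Lemma 5.3.** *Let $a<b\le2a$. Let $L$ and $H$ be the sets of locations whose means lie in the bottom third and the top third of $[a,b]$, respectively. At least one of $L$ and $H$ can be 2-covered by at most two locations.*

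*Proof.* We may assume both sets are nonempty. Put $\Delta=(b-a)/3$ and
$$\lambda=(a+\Delta)+b=2(b-\Delta).$$
A mean from $L$ and a mean from $H$ sum to at most $\lambda$. Also, $\lambda\le2m_B$ for all $B\in H$. Let $Z\in L$ minimize $\kappa_Z(\lambda)$, and put $p=\kappa_Z(\lambda)$.

First suppose some $A\in H$ has $u_A(p)\le b$. Then $A$ 2-covers every $B\in L$. Indeed, for $k<p$ we have $u_B(k)>\lambda$, so $u_A(k)\le2u_B(k)$ by (2). For $k\ge p$ we have $u_A(k)\le b\le2m_B$.

Now suppose every $B\in H$ has $u_B(p)>b$. If $B\in H$ has $u_B(p)>\lambda$, then $Z$ 2-covers $B$: use (2) for $k<p$, and $u_Z(k)\le\lambda\le2m_B$ for $k\ge p$.

This leaves $X=\{B\in H:u_B(p)\le\lambda\}$. If $X$ is nonempty, choose $A\in X$ by Lemma 5.2. Suppose $u_A(k)>2u_B(k)$ for some $B\in X$. Then $u_B(k)<b<u_B(p)$, so $k>p$. But then $u_A(k)\le\lambda\le2m_B$, a contradiction. So $Z$ and $A$ together 2-cover $H$. ∎

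For $h\ge0$ put $a_h=(4/3)^h$. Say that $A$ has *scale* $h$ if $a_h\le m_A<a_{h+1}$. Each use of Lemma 5.3 shrinks an interval of uncovered means by a factor of $2/3$. This gives the following.

**Corollary 5.4.** *For any $h\ge0$ and $0<\varepsilon\le1/2$, there are $O(\log(1/\varepsilon))$ locations that 2-cover all locations of scale $h$, except for a set $X_h$ whose means differ by at most $\varepsilon a_h$.*

A single example gives both lower bounds.

**Lemma 5.5.** *There is a constant $C$ such that $S_{\rm sym}(n,\,2+16^{-J}/12)\ge J^2$ for all integers $J\ge1$ and $n\ge2^{CJ^3}$.*

*Proof.* The rows of our table are the pairs $(h,i)\in[J]^2$. The stages are the pairs $(h,j)$ with $h\in[J]$ and $j\in\{-J,\dots,-1,1,\dots,J\}$, in lexicographic order. Put
$$\delta_i=4^{i-J},\qquad b_{h,i}=4^h+\delta_i,\qquad\pi_{h,i}=2\cdot4^h+\tfrac34\delta_i .$$
Define a reference sequence by $w(h,j)=2\cdot4^h$ for $j<0$, and $w(h,j)=\pi_{h,j}+b_{h,j}$ for $j>0$. It is nondecreasing, because $3\cdot4^h+7/4\le2\cdot4^{h+1}$. The rows are
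$$y_{h,i}(s)=\begin{cases}b_{h,i}&s\le(h,-i),\\ \pi_{h,i}&(h,-i)<s\le(h,i),\\ w(s)+b_{h,i}&s>(h,i).\end{cases}$$

Row $(h,i)$ starts at $b_{h,i}$ and is nondecreasing. In the first range, $0\le w(s)\le2\cdot4^h$. In the second, $2\cdot4^h\le w(s)\le\pi_{h,i}+b_{h,i}$. So $|y_{h,i}(s)-w(s)|\le b_{h,i}$ in all three ranges, which implies (1).

Take distinct rows $B=(h,i)$ and $A=(h',i')$. We find a stage $s$ at which $y_A$ exceeds $2y_B$.

- If $h'\ne h$, take $s=(h,-i)$. Then $y_A(s)$ equals $b_A$ if $h'>h$, and $2\cdot4^h+b_A$ if $h'<h$. Either way, $y_A(s)\ge2\cdot4^h+4\ge2y_B(s)+2$.
- If $h'=h$ and $i'>i$, take $s=(h,-i)$. Then $y_A(s)=\pi_A\ge2\cdot4^h+3\delta_i=2y_B(s)+\delta_i$.
- If $h'=h$ and $i'<i$, take $s=(h,i)$. Then $y_B(s)=\pi_B$, and $y_A(s)=\pi_B+b_B+b_A\ge2y_B(s)+\delta_i/4$.

In every case $y_A(s)\ge2y_B(s)+4^{-J}$ and $y_B(s)\le3\cdot4^J$. With $\eta=16^{-J}/12$, this gives $y_A(s)/y_B(s)\ge2+4\eta$. In the instance of Lemma 2.3 we then have
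$$u_A(k_s)/u_B(k_s)\ge(2+4\eta)/(1+\eta)>2+\eta .$$
By Lemma 2.2, all $J^2$ locations are needed. All entries lie in $[1,4^{J+2}]$, so $R=2^{O(J)}$. There are $2J^2$ stages, so $R^T=2^{O(J^3)}$. ∎

*Proof of Theorem 5.1.* Since $S_{\rm sym}$ is nonincreasing in $\alpha$, Lemma 5.5 gives both lower bounds, with $J=\Theta(\log(1/\varepsilon))$ and $J=\Theta(\log^{1/3}n)$ respectively.

**Upper bound at $2+\varepsilon$.** By Lemma 2.1, $Q$ $(2+\varepsilon)$-covers every location of mean at least $1/\varepsilon$. The other locations occupy $O(\log(1/\varepsilon))$ scales. In each of these scales, apply Corollary 5.4 with $\varepsilon/2$.

If $X_h$ is nonempty, let $b$ be its largest mean, and add the location $A$ given by Lemma 5.2. For every $B\in X_h$ and every $k$, either $u_A(k)\le2u_B(k)$ or
$$u_A(k)\le2b\le2m_B+\varepsilon a_h\le(2+\varepsilon)u_B(k).$$
In total we use $O(\log^2(1/\varepsilon))$ locations.

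**Upper bound at 2.** Put $J=\lceil(\log_2n)^{1/3}\rceil$, $K=2^J$, and $\varepsilon=1/(10K)$. Call scale $h$ *small* if $a_h<1/\varepsilon$, and *large* otherwise. There are $O(J)$ small scales. Apply Corollary 5.4 to each of them. This uses $O(J^2)$ locations and leaves sets $X_h$. Also put $Q$ in the portfolio. For large $h$, let $X_h$ be the set of locations of scale $h$ that $Q$ does not 2-cover. It remains to cover all the sets $X_h$.

For $B\in X_h$, put $\tau_B=\kappa_B(2a_h)$. If $\tau_B=1$, then $B$ 2-covers every location of scale at least $h$. If such a $B$ exists, add one of least scale, and discard that scale and all higher ones. We may now assume $\tau_B\ge2$ throughout.

We claim that for $B\in X_h$,
$$p\le2n/3\ \text{ and }\ u_B(p)\le m_B+\varepsilon a_h\quad\Longrightarrow\quad p\ge K\tau_B. \tag{3}$$
Indeed, for $k=\lceil5\varepsilon p\rceil\le p$, Lemma 3.4 gives $u_B(k)\le(\frac43+\frac35)a_h<2a_h$. Thus $2\le\tau_B\le\lceil5\varepsilon p\rceil$. It follows that $5\varepsilon p>1$, and so $\tau_B\le10\varepsilon p=p/K$.

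If $h$ is large, then $\varepsilon a_h\ge1$, and each $B\in X_h$ has an index $p_B$ with $u_Q(p_B)>2u_B(p_B)$. By part 2 of Lemma 3.4 and (3),
$$u_Q(p_B)>2m_B\qquad\text{and}\qquad p_B\ge K\tau_B. \tag{4}$$

Group the remaining locations by their scale and by $z_B=\lfloor\log_K\tau_B\rfloor$. Any two members $A,B$ of a group satisfy $\tau_A<K\tau_B$.

*One location covers each group.* In a group of scale $h$, let $B^*$ have the largest mean $b$, and choose $A$ by Lemma 5.2. Suppose $u_A(k)>2u_B(k)$ for some member $B$. Then $u_B(k)<b$. Also $u_A(k)>2a_h$, so $k<\tau_A$ and $k\le nm_A/u_A(k)<2n/3$.

We have $b\le m_B+\varepsilon a_h$. For small $h$ this holds by construction. For large $h$, (4) gives $p_{B^*}\ge K\tau_{B^*}>\tau_A>k$. Hence
$$2b<u_Q(p_{B^*})\le u_Q(k)\le u_B(k)+m_B+1<b+m_B+1,$$
so $b<m_B+1\le m_B+\varepsilon a_h$. In both cases (3) applies with $p=k$. It gives $k\ge K\tau_B>\tau_A$, a contradiction.

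*There are few groups.* Let $A\in X_h$ and $B\in X_{h'}$ with $h'\ge h+6$, so that $a_{h'}\ge5a_h$. Lemma 4.3 with $\mu=a_{h+1}$, $\mu'=a_{h'+1}$, and $\Lambda=3/2$ gives $z_B\le z_A$. If $h'$ is large, then moreover
$$u_Q(\tau_A)\le2a_h+a_{h+1}+1\le5a_h\le a_{h'}<u_Q(p_B).$$
In that case $\tau_A>p_B\ge K\tau_B$, and so $z_B<z_A$.

Within one residue class of $h$ modulo 6, the groups of small scale therefore have distinct values of $h-z$, and the groups of large scale have distinct values of $z$. So there are $O(J+\log_Kn)$ groups. The portfolio has size $O(J^2+(\log n)/J)=O(\log^{2/3}n)$. ∎

## 6 Choosing a Facility Location at Random

A planner who must commit to one location can still draw it by lottery. The tools of Section 3 show exactly how much this helps.

**Theorem 6.1.** *Let $\rho=2e^2/(e^2-1)$. Every instance has a random location $A$ with $\mathbb E[c_k(A)]\le\rho\,c_k(O_k)$ for all $k$. No smaller constant has this property.*

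By linearity, the same guarantee holds for the expected value of each ordered 1-median objective. Note that $\rho<1+\sqrt2$. So in expectation, a lottery has a better guarantee for all centrum objectives than a fixed location has for two.

*Proof.* Draw $\lambda$ from the density $\rho/(2\lambda^2)$ on $[1,e^2]$, and choose the location $A_\lambda$ of Lemma 3.2. Then $\mathbb E[\lambda]=\rho$, and $\Pr[\lambda<x]\le\frac\rho2(1-1/x)$ for all $x\ge1$. Hence
$$\mathbb E[u_{A_\lambda}(k)]\le\mathbb E[\lambda]+2r(k)\Pr[\lambda<r(k)]\le\rho\,r(k).$$

For the lower bound, use Lemma 3.3 with $b_s=1+s(e^2-1)/T$. The average of $1/b_s$ over the stages is $2/(e^2-1)+O(1/T)$. So, uniformly in $i$,
$$\frac1{T+1}\sum_{s=0}^T\frac{y_i(s)}{b_s}=\frac{2b_i}{e^2-1}+\frac{2(e^2-b_i)}{e^2-1}+O(1/T)=\rho+O(1/T).$$
Every lottery therefore has expected ratio at least $(\rho-O(1/T))/(1+\eta)$ for some objective $c_{k_s}$. Let $T\to\infty$ and $\eta\to0$. ∎

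## 7 Conclusion

A portfolio whose size does not depend on $n$ can lower the simultaneous factor from 3 to any value above 2, but not to 2. Below 2, the size needed for all monotone symmetric norms gains one factor of $\log n$ at each threshold $\theta_2,\theta_3,\dots$.

Three questions remain open:

- At the isolated factors $\alpha=\theta_t$ with $t\ge2$, we only know that $S_{\rm sym}(n,\alpha)$ lies between $\Omega(\log^{t-1}n)$ and $O(\log^tn)$. The case $\alpha=2$ shows that the answer at a threshold need not be an integer power.
- For ordered 1-median objectives, our bounds on the exponent differ by a factor that tends to 8.
- Our lower bounds use general metrics in which client locations need not be allowed facility locations. The thresholds may be different in Euclidean space, or when every voter is also a candidate.
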